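# The second step of the modified Levenberg-Marquardt method can destroy linear convergence under a Hölderian local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Levenberg-Marquardt (MLM) method follows each Levenberg-Marquardt (LM) step by a second step with the same Jacobian. We show that this step can be harmful. Let the LM parameter be $\mu_k\|F(x_k)\|^\alpha$, with $\mu_k$ bounded away from zero and updated by the usual trust region rule. For $\alpha=2$ and any $A>0$, we construct a real analytic system on which the LM method converges linearly, while the MLM iterates stay at distance at least $ck^{-A}$ from the solution set. This happens for every monotone acceptance test and from every starting point near the solution set outside a hyperplane. Such systems exist for any fixed number of additional steps. For Jacobians that are Hölderian continuous of order $\nu$, we find the exact threshold. If $\alpha\le 2\nu/(1+\nu)$, the MLM method converges linearly whenever its iterates stay in a set on which the LM step contracts the residual uniformly. For every larger $\alpha\le2$, this fails for some system satisfying a Hölderian local error bound.

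**Keywords:** nonlinear equation, modified Levenberg-Marquardt method, Hölderian local error bound, sublinear convergence

**MSC 2020:** 65H10, 65K05, 90C30

## 1 Introduction

This article concerns the numerical solution of

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^{n'}$ is continuously differentiable with Jacobian $J$, and the solution set $X^*$ is nonempty. Vector norms are Euclidean, and we write $F_k=F(x_k)$ and $J_k=J(x_k)$. A system with $n<n'$ can be made square by adding unknowns on which $F$ does not depend. None of the methods below changes those unknowns.

When $J$ may be singular on $X^*$, a standard substitute for the Newton step is the LM step [1,2]

$$d_k^{\rm LM}=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k,\qquad\lambda_k>0.\tag{1.2}$$

If $J$ is Lipschitz continuous and the local error bound $\operatorname{dist}(x,X^*)\le C\|F(x)\|$ holds, then $\lambda_k=\|F_k\|^\alpha$ with $\alpha\in[1,2]$ gives quadratic convergence [3,4]. Fan [5] added the step

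$$d_k^{\rm MLM}=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(x_k+d_k^{\rm LM}),\tag{1.3}$$

which needs no new Jacobian, and obtained cubic convergence. Further steps of this kind raise the order again [6,7].

Many singular problems satisfy only a weaker error bound.

**Definition 1.1.** $F$ satisfies a *Hölderian local error bound* of order $\gamma\in(0,1]$ at $x^*\in X^*$ if $\operatorname{dist}(x,X^*)\le C\|F(x)\|^\gamma$ for some $C>0$ and all $x$ near $x^*$.

The LM method was analyzed in [8–10] under this bound and Hölderian continuity of $J$ of order $\nu$. Zheng, Chen, and Tang [11] did the same for the MLM method. Their rate theorem assumes $\gamma>1/(1+\nu)$, which excludes every isolated solution at which $J$ has a nontrivial kernel [8, Proposition 1]. The Powell singular function [12], with $\nu=1$ and $\gamma=1/2$, is one such case.

Outside this range, linear convergence is the natural goal. It is known for the LM method near 2-regular solutions [13], and Kelley [14] used a second step with a frozen Jacobian to accelerate Newton's method at singular roots. Related corrections, combined with safeguards, speed up the LM method in experiments on curved valleys [15,16]. These results suggest that the second step helps, or at worst wastes a function value. We ask whether that is true:

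*If the LM method converges linearly, must the MLM method do so as well?*

We are not aware of an earlier answer. We prove the following for $\lambda_k=\mu_k\|F_k\|^\alpha$ with $\mu_k\ge m>0$.

1. If $\alpha\le2\nu/(1+\nu)$, the answer is yes, provided that the LM step contracts the residual uniformly on a set containing the MLM iterates (Corollary 2.5).
2. For $\alpha=2$, the answer is no, even for real analytic $F$. The MLM method can be slower than any prescribed power of $k$, from almost every nearby starting point. Further frozen steps do not repair this, and neither does any other monotone acceptance test (Theorem 3.5).
3. The implication in item 1 fails for every $\alpha\in(2\nu/(1+\nu),2]$. Counterexamples exist, with suitable $\alpha$, for every order $\gamma<1/(1+\nu)$ (Theorem 3.6 and Corollary 3.7).

The slowdown resembles the Maratos effect [17], in which curvature causes good steps to be rejected. A correction step is the usual cure for that effect. Here the correction is its cause.

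Section 2 states the algorithm and proves the positive results. Section 3 constructs the counterexamples, and Section 4 concludes.

## 2 The MLM algorithm and upper bounds on its rate

Fix an integer $\ell\ge1$. Given $x$ and $\lambda>0$, write $J=J(x)$ and $B=(J^TJ+\lambda I)^{-1}J^T$, and define

$$y^0=x,\qquad d^j=-BF(y^j),\qquad y^{j+1}=y^j+d^j\qquad(0\le j<\ell).\tag{2.1}$$

Thus $d^0$ is the LM step and $d^1$ is the MLM step. The actual and predicted reductions are

$$\mathrm{Ared}=\|F(x)\|^2-\|F(y^\ell)\|^2,\qquad\mathrm{Pred}=\sum_{j=0}^{\ell-1}\big(\|F(y^j)\|^2-\|F(y^j)+Jd^j\|^2\big).\tag{2.2}$$

The step $d^j$ minimizes $\|F(y^j)+Jd\|^2+\lambda\|d\|^2$. Hence the $j$th term of Pred is at least $\lambda\|d^j\|^2$.

**Algorithm 2.1.** Choose $x_1$, $0<\alpha\le2$, $\mu_1>m>0$, $0<p_0\le p_1\le p_2<1$, and $a_1>1>a_2>0$. For $k=1,2,\dots$:

*Step 1.* Stop if $J_k^TF_k=0$. Otherwise compute (2.1) with $x=x_k$ and $\lambda=\mu_k\|F_k\|^\alpha$.

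*Step 2.* Let $r_k=\mathrm{Ared}/\mathrm{Pred}$. Set $x_{k+1}=y^\ell$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise.

*Step 3.* Set $\mu_{k+1}=a_1\mu_k$ if $r_k<p_1$, set $\mu_{k+1}=\max\{a_2\mu_k,m\}$ if $r_k>p_2$, and set $\mu_{k+1}=\mu_k$ otherwise.

For $\ell=1$ this is the LM method. For $\ell=2$ it is the MLM algorithm of [5,11].

Throughout, $f=\|F(x)\|$ and $f_k=\|F_k\|$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $x$, $\lambda$, and $k$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

**Assumption 2.2.**

(a) For some $L>0$ and $\nu\in(0,1]$, we have $\|J(x)-J(y)\|\le L\|x-y\|^\nu$ for all $x,y$.

(b) There are a set $\Omega$ and constants $\gamma\in(0,1]$, $\eta\in(0,1)$, and $c_0>0$ such that every $x\in\Omega$ admits a vector $d$ with

$$\|d\|\le c_0\|F(x)\|^\gamma,\qquad\|F(x)+J(x)d\|\le\eta\|F(x)\|.\tag{2.3}$$

Condition (b) is a linearized form of Definition 1.1. For $\gamma>1/(1+\nu)$, it follows near $x^*$ from (a) and that definition, by letting $x+d$ be a nearest solution. The Powell singular function satisfies it on every sublevel set of $\|F\|$, with $\gamma=1/2$ and $d=-x/2$.

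Put

$$\sigma=\max\Big\{0,\ \frac{1-\gamma(1+\nu)}{\nu}\Big\}.$$

The next two proofs adapt the familiar technique of matching the regularization to the linearization error; compare [8,18,19].

**Lemma 2.3.** *Let Assumption 2.2 hold, let $x\in\Omega$ with $0<f\le f_1$, and put $\omega=\lambda f^{2\gamma-2}$. Then $\mathrm{Pred}\gtrsim f^2/(1+\omega)$. Moreover, there is a constant $K$ such that $\mathrm{Ared}\ge p_1\mathrm{Pred}$ whenever $\omega f^\sigma\ge K$.*

*Proof.* Write $f^2-\|F(x)+Jd^0\|^2=\delta f^2$. Compare $d^0$ with $td$, where $d$ satisfies (2.3) and $t\in[0,1]$. This gives

$$\delta\ge t(1-\eta)-c_0^2\omega t^2.$$

Taking $t=\min\{1,(1-\eta)/(2c_0^2\omega)\}$ yields $\delta\gtrsim1/(1+\omega)$. The first claim follows because $\mathrm{Pred}\ge\delta f^2$.

Now let $\Lambda=\omega f^\sigma$ be so large that $\Lambda\ge1$ and $\omega\ge1$. We have

$$\|d^0\|\le D:=f\sqrt{\delta/\lambda}=f^\gamma\sqrt{\delta/\omega}.$$

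Since $\delta\gtrsim1/\omega$,

$$\frac{D^{1+\nu}}{\delta f}=\delta^{\frac{\nu-1}2}\omega^{-\frac{1+\nu}2}f^{\gamma(1+\nu)-1}\lesssim\Lambda^{-\nu}.\tag{2.4}$$

As $\delta\le1$, this also shows that $D^{1+\nu}/\sqrt\lambda\lesssim D$.

Let $E^j=F(y^{j+1})-F(y^j)-Jd^j$. Then

$$\|E^j\|\le L\Big(\sum_{i\le j}\|d^i\|\Big)^{1+\nu},\qquad d^{j+1}=(I-BJ)d^j-BE^j.$$

Also $\|I-BJ\|\le1$ and $\|B\|\le1/(2\sqrt\lambda)$. Induction on $j$ and (2.4) therefore give

$$\|d^j\|\lesssim D,\qquad\|E^j\|\lesssim\Lambda^{-\nu}\delta f,\qquad\|F(y^j)+Jd^j\|\le\|F(y^j)\|\lesssim f.$$

Consequently,

$$|\mathrm{Ared}-\mathrm{Pred}|\le\sum_j\Big|\|F(y^j)+Jd^j\|^2-\|F(y^j)+Jd^j+E^j\|^2\Big|\lesssim\Lambda^{-\nu}\delta f^2\le\Lambda^{-\nu}\mathrm{Pred}.$$

This proves the second claim. □

**Theorem 2.4.** *Let Assumption 2.2 hold, let $\alpha\ge2(1-\gamma)$, and suppose that the iterates of Algorithm 2.1 lie in $\Omega$. Then, for any $\ell\ge1$, the algorithm either stops at a solution or satisfies the following.*

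*(i) If $\gamma\ge1/(1+\nu)$, then $\|F_k\|\to0$ R-linearly.*

*(ii) If $\gamma<1/(1+\nu)$, then $\|F_k\|=O(k^{-1/\sigma})$.*

*Proof.* By (2.3), the algorithm can stop only at a solution. Suppose that it does not stop.

Let $g=\alpha-2+2\gamma+\sigma\ge0$ and $\Lambda_k=\mu_kf_k^g$. The sequence $f_k$ is nonincreasing. By Lemma 2.3, $\mu_{k+1}\le\mu_k$ whenever $\Lambda_k\ge K$. Hence $\Lambda_k\le\max\{\Lambda_1,a_1K\}$ for all $k$. The same lemma then shows that every accepted step satisfies

$$f_{k+1}^2\le(1-cf_k^\sigma)f_k^2$$

for some fixed $c>0$.

Let $S$ and $U$ count the accepted and rejected steps before iteration $k$. The last inequality gives $S\lesssim\log(f_1/f_k)$ if $\sigma=0$, and $S\lesssim f_k^{-\sigma}$ if $\sigma>0$. Furthermore,

$$\mu_1a_1^Ua_2^S\le\mu_k\lesssim f_k^{-g},$$

so $U\lesssim1+S+\log(f_1/f_k)$. Both claims follow from $S+U=k-1$. □

In particular, for $\alpha\in[1,2]$ the MLM method converges linearly on the Powell singular function from every starting point.

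We call the LM step *contractive on $\Omega$* if there is $\rho<1$ such that, for every $x\in\Omega\setminus X^*$, some $\lambda\ge m\|F(x)\|^\alpha$ gives $\|F(x+d^0)\|\le\rho\|F(x)\|$.

**Corollary 2.5.** *Let Assumption 2.2(a) hold and let $\alpha\le2\nu/(1+\nu)$. Suppose that the LM step is contractive on a set $\Omega$ containing the iterates of Algorithm 2.1. Then, for any $\ell\ge1$, the algorithm stops at a solution or $\|F_k\|\to0$ R-linearly.*

*Proof.* Put $\gamma=1-\alpha/2\ge1/(1+\nu)$. Let $x\in\Omega$ with $0<f\le f_1$, choose $\lambda$ as in the definition, and define $\delta$ as in Lemma 2.3. Then $\|d^0\|\le f^\gamma\sqrt{\delta/m}$, and

$$\rho f\ge\|F(x)+Jd^0\|-L\|d^0\|^{1+\nu}\ge\big(\sqrt{1-\delta}-C\delta^{(1+\nu)/2}\big)f.$$

Thus $\delta$ is bounded away from zero, and $d^0$ satisfies (2.3). Apply Theorem 2.4(i) on $\Omega\cap\{\|F\|\le f_1\}$. □

## 3 Slow convergence of Algorithm 2.1

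We write points of $\mathbb R^3=\mathbb C\times\mathbb R$ as $x=(\varrho e^{i\theta},h)$, and identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$. On $\mathbb C^2$, let $\langle a,b\rangle=\bar a_1b_1+\bar a_2b_2$. Its real part is the Euclidean inner product.

For $\beta>1$, $0<\varepsilon\le1$, and $u\ge0$, define

$$\Gamma(u)=u^\beta\big(1+iu^{3\varepsilon},\ \sqrt3\,(u^\varepsilon-iu^{2\varepsilon})\big).$$

Direct multiplication gives

$$\langle\Gamma(u),\Gamma(v)\rangle=(uv)^\beta\big[(1+u^\varepsilon v^\varepsilon)^3+i(v^\varepsilon-u^\varepsilon)^3\big].\tag{3.1}$$

The imaginary part vanishes to third order at $v=u$ and is nonzero for distinct positive $u,v$. This is the classical Legendrian property of the twisted cubic.

On the relevant region, both of our examples have the form

$$F(x)=\big(e^{i\theta}\Gamma(u),\ \psi(w)\big),\qquad|\psi(w)|=|w|^q,\quad 1\le q<\beta,\tag{3.2}$$

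where $(u,w)$ are orthonormal affine coordinates in the $(\varrho,h)$ half-plane. The valley $w=0$ is a cylinder or a cone. The LM step follows its straight generators. The second step also turns around the axis, and in that direction the valley is curved. Below, $f_0\in(0,1)$ is a sufficiently small constant.

**Example A (cylinder).** Let $\beta\ge12$ be an integer, $\varepsilon=1$, and $R\ge1$. Define $F$ for $\varrho>0$ by (3.2), with

$$u=h,\qquad w=\varrho-R,\qquad\psi(w)=w,\qquad q=1.$$

Here $\Gamma$ is a polynomial, defined for all real $u$, so $F$ is real analytic. The solution set is the circle $u=w=0$. Since $\|F\|^2\asymp u^{2\beta}+w^2$ near this circle, the Hölderian local error bound of order $1/\beta$ holds. Set

$$\Omega=\{x:\ \varrho>0,\ u\ne0,\ \|F(x)\|\le f_0\},$$

which is a neighborhood of $X^*$ with a plane removed. The isometry $(\theta,h)\mapsto(-\theta,-h)$ changes $F$ only by a fixed orthogonal transformation. It therefore suffices to treat $u>0$.

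**Example B (cone).** Let $\nu\in(0,1]$, $q=1+\nu$, and $\beta>q$. Put

$$u=(\varrho+h)/\sqrt2,\qquad w=(\varrho-h)/\sqrt2.$$

Choose a smooth function $\chi:\mathbb R^3\setminus\{0\}\to[0,1]$, positively homogeneous of degree zero, that equals $1$ for $|h|\le\varrho$ and $0$ for $|h|\ge2\varrho$. Define $F(0)=0$ and

$$F(x)=\big(\chi e^{i\theta}\Gamma(\max\{u,0\}),\ \ \chi|w|^q+(1-\chi)\|x\|^q\big).$$

Every exponent in $\Gamma$ exceeds $q$. Hence the maps $x\mapsto t^{-q}F(tx)$, $0<t\le1$, are uniformly bounded in $C^{1,\nu}$ on the shell $1\le\|x\|\le4$. It follows that $J$ is Hölderian continuous of order $\nu$ near $0$.

The last component of $F$ is at least $|w|^q$. If $|w|<\|x\|/\sqrt2$, then $u>\|x\|/\sqrt2$, and so $\|F\|\ge\frac12\min\{u^\beta,\|x\|^q\}$. Thus $\|F(x)\|\gtrsim\|x\|^\beta$ near $0$. The origin is therefore an isolated solution satisfying the Hölderian local error bound of order $1/\beta$. Set

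$$\Omega=\{x:\ u>0,\ w\ge0,\ \|F(x)\|\le f_0\}.$$

This set contains all sufficiently small points of the open cone $|h|<\varrho$. Wherever $u>0$ and $w\ge0$, both $F$ and $J$ are given by (3.2) with $\psi(w)=|w|^q$.

In both examples, all trial points considered below stay in a small neighborhood of $X^*$. Multiplying $F$ by a smooth cutoff equal to one there makes Assumption 2.2(a) hold globally, with $\nu=1$ in Example A, and changes no iterate.

### 3.1 Properties of the LM and MLM steps

Let $\varphi(u)=\|\Gamma(u)\|=u^\beta(1+u^{2\varepsilon})^{3/2}$. For small $u>0$, the function $\log\varphi$ is concave, and

$$\beta\varphi/u\le\varphi'\le\|\Gamma'\|\asymp u^{\beta-1},\qquad\varphi(v)\le(v/u)\varphi(u)\quad(0<v\le u).$$

Define

$$\tau=\frac{u^{2\beta-2}}{u^{2\beta-2}+\lambda}.$$

The preceding bounds give

$$\frac{\varphi\varphi'}{\|\Gamma'\|^2+\lambda}\asymp\tau u,\qquad\frac{|\langle\Gamma'(u),\Gamma(v)\rangle|}{\|\Gamma'(u)\|^2+\lambda}\le\min\Big\{\frac v\beta,\ C\tau u\Big\}\quad(0<v\le u).\tag{3.3}$$

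Let $e_u,e_w,e_\theta$ be the orthonormal coordinate frame at $x\in\Omega$. Then

$$Je_u=(e^{i\theta}\Gamma'(u),0),\qquad Je_w=(0,\psi'(w)),\qquad Je_\theta=(ie^{i\theta}\Gamma(u)/\varrho,\,0).$$

By (3.1), $\operatorname{Im}\langle\Gamma(u),\Gamma'(u)\rangle=0$, so these three vectors are orthogonal. Hence, in this fixed frame,

$$e^Td^j=-\frac{(Je)^TF(y^j)}{\|Je\|^2+\lambda},\qquad e\in\{e_u,e_w,e_\theta\}.\tag{3.4}$$

**Lemma 3.1.** *Consider either example, with $2-2/\beta\le\alpha\le2$ and $\ell=1$. For $x\in\Omega$ and $\lambda>0$, we have $y^1\in\Omega$ and $\mathrm{Ared}\ge\frac34\mathrm{Pred}$. If $\lambda\le\mu_1f^\alpha$, then $\mathrm{Pred}\gtrsim f^2$. In particular, the LM step is contractive on $\Omega$, and Assumption 2.2(b) holds with $\gamma=1/\beta$.*

*Proof.* Since $Je_\theta$ is orthogonal to $F(x)$, the step $d^0$ does not change $\theta$. Put

$$t=\frac{\varphi'^2}{\|\Gamma'\|^2+\lambda},\qquad s=\frac{\psi'^2}{\psi'^2+\lambda}.$$

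Both numbers lie in $[0,1)$. By (3.4), the point $y^1$ has coordinates

$$u_1=u-t\varphi/\varphi'\ge(1-1/\beta)u,\qquad w_1=(1-s/q)w.$$

Concavity of $\log\varphi$ gives $\varphi(u_1)\le e^{-t}\varphi(u)$, and clearly $|\psi(w_1)|\le e^{-s}|\psi(w)|$. Therefore $y^1\in\Omega$ and

$$\mathrm{Ared}\ge(1-e^{-2t})\varphi^2+(1-e^{-2s})\psi^2.$$

Expanding the linear model and using $1\le\|\Gamma'\|^2/\varphi'^2\le1/t$, we also obtain

$$t\varphi^2+s\psi^2\le\mathrm{Pred}\le(2t-t^2)\varphi^2+(2s-s^2)\psi^2.$$

On $[0,1]$ we have $1-e^{-2t}\ge\frac34(2t-t^2)$. Indeed, after using $e^{2t}\ge1+2t+2t^2$, it suffices to check that $t+6t^2(1-t)\le2$, and $6t^2(1-t)\le8/9$. This proves $\mathrm{Ared}\ge\frac34\mathrm{Pred}$.

Now let $\lambda\le\mu_1f^\alpha$. If $\varphi\ge|\psi|$, then $\varphi'^2\asymp\|\Gamma'\|^2\asymp f^{2-2/\beta}\gtrsim\lambda$, so $t\gtrsim1$. Otherwise $\psi'^2\asymp f^{2-2/q}\gtrsim\lambda$, so $s\gtrsim1$. In both cases $\mathrm{Pred}\gtrsim f^2$, and contractivity follows.

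Finally, apply this with $\alpha=2-2/\beta$ and $\lambda=\mu_1f^\alpha$. Since $\|d^0\|\le f/\sqrt\lambda\lesssim f^{1/\beta}$, we obtain (2.3). □

The next two lemmas show that the additional steps keep the residual from increasing only if $\tau$ is small or $f$ is large. We denote the coordinates of $y^\ell$ by $u^+$ and $w^+$.

**Lemma 3.2.** *Consider Example A with $\ell\ge2$. Choose $R$ large in terms of $\ell,\beta,m$, and then choose $f_0$ small. Suppose that $x\in\Omega$, $u>0$, $\lambda\ge mf^\alpha$, and $\|F(y^\ell)\|\le f$. Then $y^\ell\in\Omega$ and*

$$u^+\gtrsim u,\qquad u-u^+\lesssim\tau u,\qquad f\gtrsim u^{10}\tau^8.$$

*Proof.* By rotational symmetry, we may assume that $\theta=0$. Write $y^j=(\zeta_j,u_j)$, where $\zeta_j=\xi_j+iz_j=|\zeta_j|e^{i\theta_j}$, and let $w_j=|\zeta_j|-R$. Then $z_0=0$, and (3.1) and (3.4) give

$$u_{j+1}=u_j-\frac{\operatorname{Re}\big(e^{i\theta_j}\langle\Gamma'(u),\Gamma(u_j)\rangle\big)}{\|\Gamma'(u)\|^2+\lambda},\qquad\xi_{j+1}=\xi_j-\frac{w_j}{1+\lambda},\tag{3.5}$$

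$$z_{j+1}=z_j+Z_j\cos\theta_j-G_j,\tag{3.6}$$

where

$$Z_j=\frac{\varrho(uu_j)^\beta(u-u_j)^3}{\varphi^2+\lambda\varrho^2},\qquad G_j=\frac{\varrho\sin\theta_j\,\operatorname{Re}\langle\Gamma(u),\Gamma(u_j)\rangle}{\varphi^2+\lambda\varrho^2},\qquad\varphi=\varphi(u).$$

Suppose that $0<u_j\le u$ and $|\zeta_i-R|\le1/4$ for $i\le j$. Differentiating (3.1) gives

$$\langle\Gamma'(u),\Gamma(u_j)\rangle=\beta u^{\beta-1}u_j^\beta\,(1+O(u^2)).$$

Together with (3.3), this shows that $(1-1/\beta)u_j\le u_{j+1}<u_j$. Since $\lambda\ge mf^\alpha\ge m\varphi^2$, we also have

$$0\le Z_j\le\varrho u^3,\qquad|G_j|\le\frac{8|z_j|}{mR^2},\qquad|\xi_{j+1}-\xi_j|\le|\zeta_j-R|.\tag{3.7}$$

By induction, the suppositions hold for all $j\le\ell$ once $f_0$ is small. In particular, $\cos\theta_j\ge1/2$. From (3.3) we conclude that

$$u_j\asymp u,\qquad u-u_j\asymp\tau u\qquad(1\le j\le\ell),$$

with constants depending only on $\beta$ and $\ell$.

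Consequently, there are $c_1,c_2>0$, independent of $R$, such that

$$c_1Z\le Z_j\le c_2Z\quad(1\le j<\ell),\qquad Z:=\frac{\varrho u^{2\beta+3}\tau^3}{\varphi^2+\lambda\varrho^2}.$$

Choose $R$ so that $16\ell c_2/(mR^2)\le c_1/4$. We have $z_1=0$. Induction using (3.6) and (3.7) now yields

$$0\le z_j\le2jc_2Z,\qquad c_1Z/4\le z_{j+1}-z_j\le2c_2Z\qquad(1\le j<\ell).\tag{3.8}$$

It remains to follow $w_j$. The derivative of $\sqrt{\xi^2+z^2}$ with respect to $\xi>0$ lies in $(0,1]$. Hence (3.5) gives

$$\sqrt{\xi_{j+1}^2+z_j^2}-R=s_jw_j\quad\text{for some }s_j\in[0,1].$$

Since $z_{j+1}\ge z_j\ge0$, it follows that

$$w_{j+1}\ge s_jw_j+\frac{(z_{j+1}-z_j)^2}{4R}.$$

Thus $w_j\ge-|w|$ for every $j$. Applying (3.8) to the last step, we get

$$w^+\ge-|w|+\frac{c_1^2Z^2}{64R}.$$

Both $|w|$ and $|w^+|$ are at most $f$, so $f\gtrsim Z^2$. Finally, $\varphi^2+\lambda\varrho^2\lesssim u^{2\beta-2}+\lambda$ gives $Z\gtrsim u^5\tau^4$. The inclusion $y^\ell\in\Omega$ follows from $u^+>0$, $|\zeta_\ell|>0$, and $\|F(y^\ell)\|\le f_0$. □

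**Lemma 3.3.** *Consider Example B with $\ell=2$. Suppose that $x\in\Omega$, $\lambda>0$, and $\|F(y^2)\|\le f$. Then $y^2\in\Omega$ and*

$$u^+\gtrsim u,\qquad u-u^+\lesssim\tau u,\qquad f\gtrsim(u^{1+6\varepsilon}\tau^8)^q.$$

*Proof.* The point $y^1$ has coordinates $(u_1,w_1)$ and angle $\theta$, and $u-u_1\asymp\tau u$. Let $(u_2,w_2)$ be the result of adding the $e_u$ and $e_w$ components of $d^1$.

By (3.1), $\operatorname{Re}\langle\Gamma'(u),\Gamma(u_1)\rangle>0$. Hence (3.3) and (3.4) give

$$(1-1/\beta)^2u\le u_2\le u,\qquad u-u_2\lesssim\tau u.$$

Also $0\le w_2\le w$. This is clear if $w=0$, and for $w>0$ it follows from $\psi(w_1)/\psi'(w)\le w_1/q$. Thus $\varrho_2:=(u_2+w_2)/\sqrt2$ lies in $(0,\varrho]$.

The $e_\theta$ component of $d^1$ is

$$z=\frac{\varrho(uu_1)^\beta(u^\varepsilon-u_1^\varepsilon)^3}{\varphi^2+\lambda\varrho^2}\in(0,\varrho].$$

It leaves the height unchanged and increases the distance from the axis by

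$$\Delta=\sqrt{\varrho_2^2+z^2}-\varrho_2\ge\frac{z^2}{3\varrho}.$$

Therefore $u^+=u_2+\Delta/\sqrt2$ and $w^+=w_2+\Delta/\sqrt2$. This proves the first two estimates and the inclusion $y^2\in\Omega$. It also gives $f\ge(w^+)^q\gtrsim\Delta^q$.

If $w\le u$, then $\varrho\asymp u$. Since $u^\varepsilon-u_1^\varepsilon\gtrsim\tau u^\varepsilon$, we obtain $z\gtrsim u^{1+3\varepsilon}\tau^4$ and $\Delta\gtrsim u^{1+6\varepsilon}\tau^8$. If $w>u$, the last estimate of the lemma follows directly from $f\ge w^q\ge u^q$. □

### 3.2 Convergence rate of Algorithm 2.1 on the examples

Call $\{x_k\}$ a *monotone $\ell$-step sequence* if, for every $k$:

- $\|F_{k+1}\|\le\|F_k\|$;
- $x_{k+1}$ is either $x_k$ or the point $y^\ell$ computed from $x_k$ with some $\lambda_k\ge m\|F_k\|^\alpha$.

Algorithm 2.1 generates such a sequence. The definition also allows any other monotone acceptance test and any other choice of $\mu_k\ge m$.

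**Lemma 3.4.** *Put $b=10$ in the setting of Lemma 3.2, and $b=1+6\varepsilon$ in that of Lemma 3.3. Suppose that*

$$\kappa:=\frac{2\beta-2-\alpha qb}{1+8\alpha q}>0.$$

*Then every monotone $\ell$-step sequence starting in $\Omega$ stays in $\Omega$ and satisfies $\operatorname{dist}(x_k,X^*)\ge ck^{-1/\kappa}$, where $c>0$ depends on $x_1$.*

*Proof.* The sequence stays in $\Omega$ by the two lemmas. At a step with $x_{k+1}=y^\ell$, they give

$$\tau\le\frac{u^{2\beta-2}}{mf^\alpha}\lesssim u^{2\beta-2-\alpha qb}\,\tau^{-8\alpha q}.$$

Hence $\tau\lesssim u^\kappa$, and so

$$u^+\ge u\max\{c',\,1-Cu^\kappa\}$$

for constants $c',C>0$. Treating the cases $Cu^\kappa\le1/2$ and $Cu^\kappa>1/2$ separately, we find that $(u^+)^{-\kappa}\le u^{-\kappa}+C'$. Thus $u^{-\kappa}$ grows at most linearly in $k$. The claim follows from $\operatorname{dist}(x,X^*)\ge u$. □

**Theorem 3.5.** *Let $\ell\ge2$, let $\beta\ge12$ be an integer, and let $2-2/\beta\le\alpha\le2$. Let $F$ be the real analytic map of Example A, with $R$ sufficiently large and $f_0$ sufficiently small. The following hold for every $x_1\in\Omega$.*

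*(i) If $p_1\le3/4$, then the LM method (Algorithm 2.1 with one step) accepts every step, and $\|F_{k+1}\|\le\rho\|F_k\|$ for a fixed $\rho<1$.*

*(ii) Every monotone $\ell$-step sequence satisfies, for some $c>0$,*

$$\operatorname{dist}(x_k,X^*)\ge c\,k^{-\frac{1+8\alpha}{2\beta-2-10\alpha}}.$$

*In particular, (ii) holds for Algorithm 2.1 with $\ell$ steps. For $\alpha=2$, the exponent $17/(2\beta-22)$ tends to zero as $\beta\to\infty$.*

*Proof.* By Lemma 3.1, the LM method has $r_k\ge3/4\ge p_1$ at every iteration. Hence every step is accepted and $\mu_k\le\mu_1$. The same lemma gives $\mathrm{Ared}\gtrsim f_k^2$, which proves (i). Part (ii) is Lemma 3.4 with $q=1$ and $b=10$. □

**Theorem 3.6.** *Let $\nu\in(0,1]$ and $0<\gamma<1/(1+\nu)$. Suppose that $\alpha\le2$ and*

$$2(1-\gamma)\le\alpha<\frac{2(1-\gamma)}{\gamma(1+\nu)}.\tag{3.9}$$

*Then there is a map $F:\mathbb R^3\to\mathbb R^5$ whose Jacobian is Hölderian continuous of order $\nu$, with an isolated zero at the origin satisfying the Hölderian local error bound of order $\gamma$, for which the following hold. From every sufficiently small starting point in a fixed open cone:*

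*(i) the LM method with $p_1\le3/4$ has Q-linearly convergent residuals;*

*(ii) every monotone two-step sequence, including the MLM sequence, satisfies $\|x_k\|\ge ck^{-1/\kappa}$ for some $c,\kappa>0$.*

*Proof.* Take Example B with $\beta=1/\gamma$. The first inequality in (3.9) is $\alpha\ge2-2/\beta$, so (i) follows from Lemma 3.1 as before. The second is $\alpha q<2\beta-2$. We can therefore choose $\varepsilon$ so small that $\alpha q(1+6\varepsilon)<2\beta-2$. Lemma 3.4 then gives (ii). □

**Corollary 3.7.** *Fix $\nu\in(0,1]$ and the parameters of Algorithm 2.1, with $\ell=2$. The following statements are equivalent.*

*(i) For every $F$ satisfying Assumption 2.2(a), whenever the iterates lie in a set on which the LM step is contractive, the algorithm stops at a solution or $\|F_k\|\to0$ R-linearly.*

*(ii) $\alpha\le2\nu/(1+\nu)$.*

*Proof.* Corollary 2.5 shows that (ii) implies (i).

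Suppose that $\alpha>2\nu/(1+\nu)$. Take $\gamma=1-\alpha/2$ if $\alpha<2$, and any $\gamma<1/(2+\nu)$ if $\alpha=2$. Then $\gamma<1/(1+\nu)$ and (3.9) holds. For the map in Theorem 3.6, the LM step is contractive on $\Omega$ by Lemma 3.1, and the MLM iterates stay in $\Omega$ by Lemma 3.4. However, $\|F_k\|\gtrsim\|x_k\|^\beta\ge c^\beta k^{-\beta/\kappa}$. So (i) fails. □

By Lemma 3.1 and Theorem 2.4(ii), Algorithm 2.1 does converge on both examples. Its residuals are therefore bounded above and below by negative powers of $k$.

The slowdown on these examples can be removed without extra function values. Compute $r_k$ from the first step alone, and on acceptance take whichever of $y^1$ and $y^\ell$ has the smaller residual. By Lemmas 3.1–3.3, the iterates stay in $\Omega$. For $p_1\le3/4$, the proof of Theorem 3.5(i) then applies unchanged and gives Q-linear convergence of the residuals.

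## 4 Conclusion

Under a Hölderian local error bound, the MLM method is not always at least as fast as the LM method. On real analytic systems, the additional steps can turn linear convergence into convergence slower than any prescribed power of $k$. For the two-step method, uniform contraction of the LM step guarantees linear convergence exactly when $\alpha\le2\nu/(1+\nu)$. For Lipschitz Jacobians, $\alpha=1$ is thus the largest exponent with this guarantee.

Our lower bounds use monotonicity of the residuals and do not cover nonmonotone acceptance tests. We have also not determined the exact polynomial rate on the examples.
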